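\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\SSS}{\mathbb S^{n-1}}
\newcommand{\B}{\mathbb B_2^n}
\newcommand{\HH}{\mathcal H}
\newcommand{\dint}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Flo}{F_{\mathrm{lo}}}
\newcommand{\Fhi}{F_{\mathrm{hi}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title[The arithmetic-geometric mean inequality on convex bodies]{The arithmetic-geometric mean inequality on randomly rotated isotropic convex bodies: universality and its limits}
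\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{arithmetic-geometric mean inequality; central limit theorem; isotropic convex body; large deviations; order statistics}
\subjclass[2020]{Primary: 52A23, 60F05, 60F10 Secondary: 46B06}

\begin{abstract}
Kabluchko, Prochno, and Vysotsky found the fluctuations and large deviations in the arithmetic-geometric mean inequality on $\ell_p^n$-balls. We consider an arbitrary isotropic convex body with its uniform, cone, or surface measure, and take coordinates in a random orthonormal basis that is then kept fixed. First, we show that the unordered list of the absolute values of all $n$ coordinates of a normalized random point is close in total variation to that of a uniform point on the Euclidean sphere. For the uniform and cone measures the error is $O(n^{-3/2})$, which is optimal. Second, we show that universality persists at the exponential scale: on a fixed interval around the typical ratio of the geometric and quadratic means, the tail probabilities of this ratio are $1+o(1)$ times those on the sphere. Third, the spherical rate function is valid on all of $(0,1)$ if and only if the isotropic constants of the bodies have the same limit as those of Euclidean balls.
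\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

Applied to the squared coordinates of a vector $x\in\R^n\setminus\{0\}$, the inequality of arithmetic and geometric means says that
\[
\mathcal R_n(x):=\frac{\big(\prod_{i=1}^n|x_i|\big)^{1/n}}{\big(\frac1n\sum_{i=1}^nx_i^2\big)^{1/2}}\le1 .
\]
Let $\sigma$ be the uniform probability measure on the Euclidean sphere $\SSS$. Gluskin and Milman \cite{GM} observed that $\mathcal R_n$ is bounded below by a positive constant outside a set of exponentially small $\sigma$-measure. Aldaz \cite{Al} showed that it concentrates at $\theta_0:=e^{-(\gamma+\log2)/2}\approx0.53$, where $\gamma$ is Euler's constant.

Kabluchko, Prochno, and Vysotsky \cite{KPV} proved that $\sqrt n(\mathcal R_n/\theta_0-1)$ is asymptotically normal with variance $\pi^2/8-1/2$. They also determined the size of the tail events
\[
A_n(\theta):=\begin{cases}\{x\in\SSS:\mathcal R_n(x)\ge\theta\},&\theta_0\le\theta<1,\\
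\{x\in\SSS:\mathcal R_n(x)\le\theta\},&0<\theta<\theta_0.\end{cases}
\]
Let $H(a):=\Gamma'(a)/\Gamma(a)-\log a$. This is a bijection from $(0,\infty)$ onto $(-\infty,0)$ with $H'>0$. With $a=H^{-1}(2\log\theta)$, their result reads
\begin{equation}\label{eq:KPV}
-\lim_{n\to\infty}\frac1n\log\sigma(A_n(\theta))=\mathcal J_2(\theta):=(2a-1)\log\theta+a\log\frac ae-\log\Gamma(a)+\frac12\log(2\pi e).
\end{equation}
They treated the $p$-th power mean on the $\ell_p^n$-ball in the same way, and found that the uniform, cone, and surface measures give the same answers. Sharp tail asymptotics were added by Kaufmann and Th\"ale \cite{KT}. These results rest on the representation of a random point of an $\ell_p^n$-ball by independent random variables, which has no counterpart for a general convex body.

What is known for general bodies concerns few coordinates in a generic basis. By Klartag's central limit theorem \cite{Kl}, most marginals of dimension $n^c$ of an isotropic convex body are nearly Gaussian; see \cite{EK,So} for pointwise and moderate deviations versions. At the scale of large deviations this universality fails. Gantert, Kim, and Ramanan \cite{GKR} showed that already for a single generic coordinate of the $\ell_p^n$-ball the answer depends on $p$; see \cite{LRX} for $o(n)$ coordinates. The sensitivity of rate functions to the body is a main motivation of the subject \cite{KPV,Pr}.

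We show that symmetric statistics of \emph{all} $n$ coordinates behave differently. Their distributions are universal, and for $\mathcal R_n$ so are the exact tail asymptotics, well into the exponential regime.

\medskip
Let $n\ge3$ and let $K\subset\R^n$ be an \emph{isotropic} convex body, by which we mean that a uniform random point of $K$ has mean zero and identity covariance matrix. Every convex body has such an affine image, and no symmetry is assumed. Let $X$ be distributed according to the uniform measure on $K$, the cone probability measure on $\partial K$, or the surface probability measure on $\partial K$. Put
\[
\ell:=1\ \text{ in the first two cases},\qquad \ell:=\log n\ \text{ in the third}.
\]
For $U\in O(n)$, let $\nu_U$ be the law of $UX/|X|$. Thus $\nu_U(A_n(\theta))$ is a tail probability of $\mathcal R_n(UX)$. We choose $U$ according to the Haar measure and write $\bP$ and $\bE$ for probability and expectation with respect to $U$. Trivially $\bE\nu_U=\sigma$. Our results concern $\nu_U$ for a single, typical $U$.

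A Borel subset of $\SSS$ is called \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. The quantity
\[
d(U):=\sup_{A\text{ symmetric}}|\nu_U(A)-\sigma(A)|
\]
is the total variation distance between the laws, under $\nu_U$ and $\sigma$, of the full vector of order statistics of $|x_1|,\dots,|x_n|$.

\begin{thm}\label{thm:TV}
There is an absolute constant $C$ such that, for every isotropic convex body $K\subset\R^n$ and each of the three distributions of $X$,
\[
\big(\bE\,d(U)^2\big)^{1/2}\le C\ell^4n^{-3/2}.
\]
For the uniform distribution on the cube and large $n$, the left-hand side is at least $cn^{-3/2}$, where $c>0$ is absolute.
\end{thm}

So one typical basis works for all symmetric, scale-invariant statistics simultaneously. In particular, for any sequence of isotropic convex bodies, the spherical central limit theorem for $\mathcal R_n$ holds in almost every sequence of bases. The rotation cannot be omitted: on the cube in its standard basis, $\mathcal R_n$ concentrates at $\sqrt3/e\ne\theta_0$.

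The next result gives \emph{relative} errors for exponentially rare events. It applies to events made of vectors whose mass is spread out, in the sense that they belong to
\[
D_b:=\Big\{x\in\SSS:\frac1n\sum_{i=1}^n(\sqrt n\,x_i)^8\le b\Big\},\qquad b\ge1 .
\]

\begin{thm}\label{thm:rare}
For every $b\ge1$ there are $c_b,C_b>0$ with the following property. For every isotropic convex body $K\subset\R^n$, each of the three distributions of $X$, and every symmetric $A\subseteq D_b$ with $\sigma(A)\ge e^{-c_bn}$,
\[
\bP\bigg[\Big|\frac{\nu_U(A)}{\sigma(A)}-1\Big|>t\bigg]\le\frac{C_b\ell^8}{t^2n^2},\qquad 0<t<1 .
\]
\end{thm}

For the arithmetic-geometric mean inequality the restriction to $D_b$ disappears, and the estimate is uniform in the threshold.

\begin{thm}\label{thm:AGM}
There are absolute constants $\eps_0,C>0$ such that, for every isotropic convex body $K\subset\R^n$ and each of the three distributions of $X$,
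\[
\bP\bigg[\sup_{|\theta-\theta_0|\le\eps_0}\Big|\frac{\nu_U(A_n(\theta))}{\sigma(A_n(\theta))}-1\Big|>t\bigg]\le\frac{C\ell^8}{t^2n^2},\qquad0<t<1 .
\]
\end{thm}

The bound is summable in $n$. Hence, for any sequence of isotropic convex bodies and almost every sequence of bases, both \eqref{eq:KPV} and its sharp form from \cite{KT} hold on the fixed interval $|\theta-\theta_0|\le\eps_0$. On this interval the body affects neither the rate function nor the prefactor.

Finally, we determine when the interval can be replaced by all of $(0,1)$. The isotropic constant of $K$ is $L_K=\vol(K)^{-1/n}$. Since the Gaussian law maximizes entropy, $L_K\ge(2\pi e)^{-1/2}$, and Euclidean balls attain this value in the limit.

\begin{thm}\label{thm:dich}
For each $n\ge3$, let $K_n\subset\R^n$ be an isotropic convex body with one of the three distributions, and let $U_n$ be Haar distributed on $O(n)$.
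\begin{enumerate}
\item[(i)] If $L_{K_n}\to(2\pi e)^{-1/2}$, then for every $\theta\in(0,1)$, almost surely,
\[
\nu_{U_n}(A_n(\theta))=(1+o(1))\,\sigma(A_n(\theta)).
\]
\item[(ii)] Otherwise there is $\theta_*\in(0,\theta_0)$ such that for every $\theta\in(0,\theta_*)$, almost surely,
\[
\liminf_{n\to\infty}\frac1n\log\nu_{U_n}(A_n(\theta))<-\mathcal J_2(\theta).
\]
If $\liminf_nL_{K_n}>(2\pi e)^{-1/2}$, this inequality holds with $\limsup$ on the left.
\end{enumerate}
\end{thm}

\begin{rmk}
(a) Case (ii) includes cubes and the $\ell_p^n$-balls with fixed $p\ne2$. Since $\mathcal J_2$ is real analytic, there is then a phase transition: no real analytic function gives the exponential rate on all of $(0,1)$.

\noindent(b) We do not compute $\eps_0$ or $\theta_*$. We also leave open whether the upper tail is universal for all $\theta\in(\theta_0,1)$.
\end{rmk}

The main geometric step is Proposition \ref{prop:core}. After a part of mass at most $Ce^{-cn^{1/4}}$ is removed from $K$, the inner product of two independent points is subgaussian at scale $\sqrt n$. This controls the spherical harmonic expansion of the remaining measure up to degrees proportional to $n$. Symmetric events see very few harmonics, and these are small on $D_b$. The proofs use the recent solutions of the slicing and Kannan--Lov\'asz--Simonovits (KLS) problems and an eigenvalue estimate from the solution of the thin-shell problem. We quote the last two from the preprints \cite{BKL,KL2}.

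Several ideas have precedents. Klartag and Regev \cite{KR} used spherical harmonics to show that a random equator samples small sets accurately. Removing a bad set before computing a second moment is standard, see for instance \cite{PWBM}, and integer partitions enter a second moment computation for permuted data in \cite{EH}. Eldan and Lehec \cite{EL} compared log-concave and Gaussian vectors by stochastic localization. Inner products of independent log-concave vectors were studied at the central limit scale in \cite{JLV}.

\section{Preliminaries}

\subsection{Notation}
We write $\B$ for the Euclidean unit ball and $|\cdot|$ for the Euclidean norm of a vector or tensor. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on parameters. Throughout, $Y$ is uniform on $K$ and $G$ is a standard Gaussian vector in $\R^n$. Norms $\|\cdot\|_p$ and inner products of functions refer to $\sigma$. The subgaussian norm of a random variable is $\|\xi\|_\sg:=\inf\{s>0:\E e^{\xi^2/s^2}\le2\}$.

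The upper bounds in our theorems are trivial for bounded $n$. We therefore always assume that $n$ is large, with a threshold that may depend on fixed parameters but not on $K$.

\subsection{Isotropic convex bodies}
Part (i) below is the slicing theorem of Klartag and Lehec \cite{KL1}, in its standard equivalent form for log-concave measures. Part (ii) is the KLS theorem \cite[Theorem 1.1]{BKL}, whose proof builds on work of Song and Zhang (see also \cite{BK}), together with its classical consequence from \cite{GrM}. Part (iii) is from \cite{CW}.

\begin{proposition}\label{prop:facts}
Let $Z$ be an isotropic log-concave random vector in $\R^n$.
\begin{enumerate}
\item[(i)] The density of $Z$ is at most $C^n$.
\item[(ii)] We have $\Var\phi(Z)\le C\,\E|\nabla\phi(Z)|^2$ for locally Lipschitz $\phi$. Consequently, if $\phi$ is $1$-Lipschitz, then $\Pro[|\phi(Z)-\E\phi(Z)|\ge t]\le Ce^{-ct}$ for $t>0$.
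\item[(iii)] If $h$ is a polynomial of degree at most $4$ and $p\ge2$, then
$(\E|h(Z)|^p)^{1/p}\le Cp^4(\E h(Z)^2)^{1/2}$.
\end{enumerate}
\end{proposition}

Next we recall Eldan's stochastic localization \cite{El}. Let $\Sigma_t$ be the conditional covariance matrix of $Y$ given $(sY+W_s)_{s\le t}$, where $W$ is an independent standard Brownian motion. The first assertion below is standard. The second is proved in \cite[Section 5]{KL2} by the technique of Guan \cite{Gu}.

\begin{proposition}\label{prop:loc}
We have $0\le\Sigma_t\le t^{-1}\mathrm{Id}$ and $Y=\int_0^\infty\Sigma_t\dint B_t$, where $B$ is a standard Brownian motion in the filtration of $(tY+W_t)_{t\ge0}$. For an absolute constant $\alpha>0$, the expected number of eigenvalues of $\Sigma_t$ exceeding $3$ is at most $Cn\exp(-t^{-\alpha})$.
\end{proposition}

The uniform and cone measures give the same law of $X/|X|$. The cone measure has density proportional to $\langle x,N(x)\rangle$ with respect to the surface measure, where $N(x)$ is the outer unit normal. Since $\B\subseteq K\subseteq(n+1)\B$ by \cite{KLS}, we have $1\le\langle x,N(x)\rangle\le n+1$. Hence in all three cases the law of $X/|X|$ has a density $\varrho$ with respect to the law of $Y/|Y|$, and
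\begin{equation}\label{eq:rho}
\varrho\le e^{2\ell}.
\end{equation}

The following results, from \cite[Remark 6]{GiM} and \cite{AEFO}, are needed only for Theorem \ref{thm:dich}(ii).

\begin{proposition}\label{prop:cover}
{\rm(i)} Let $L=-L$ be a convex body in $\R^n$, and let $v_j$ be the smallest volume radius of its $j$-dimensional orthogonal projections. For $1\le k\le n$, the ball $\B$ is covered by $2^k$ translates of
\[
C\,\frac nk\log\Big(e+\frac nk\Big)\max_{1\le j\le k}\frac{2^{-k/(3j)}}{v_j}\cdot L .
\]
{\rm(ii)} The mixed volumes of any convex body $K\subset\R^n$ satisfy
\[
V(K[n-j],-K[j])\le\frac{n^n}{j^j(n-j)^{n-j}}\vol(K),\qquad0\le j\le n .
\]
\end{proposition}

\subsection{Spherical harmonics}
Let $\HH_k$ be the space of homogeneous harmonic polynomials of degree $k$ on $\R^n$, and let $N_k:=\dim\HH_k=\binom{k+n-2}{n-2}+\binom{k+n-3}{n-2}$. For $g\in L^2(\sigma)$, let $g_k$ be its component in $\HH_k$. We use the following classical facts; see, e.g., \cite{Mu}. The addition theorem and Laplace's integral give
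\begin{equation}\label{eq:add}
\lambda_k(g):=\frac{\|g_k\|_2^2}{N_k}=\iint P_k(\langle x,y\rangle)g(x)g(y)\dint\sigma(x)\dint\sigma(y),
\end{equation}
where $P_k(t)=\E(t+i\sqrt{1-t^2}\,\xi)^k$ and $\xi$ is a coordinate of a uniform point on $\mathbb S^{n-2}$. Schur's orthogonality relations give
\begin{equation}\label{eq:schur}
\bE\big[\langle f_j\circ U^{-1},g\rangle\langle f_k\circ U^{-1},g\rangle\big]=\mathbf 1_{\{j=k\}}\,\|f_k\|_2^2\|g_k\|_2^2/N_k
\end{equation}
for $f,g\in L^2(\sigma)$. Finally, for $h\in\HH_k$,
\begin{equation}\label{eq:fock}
n(n+2)\cdots(n+2k-2)\|h\|_2^2=\E h(G)^2=h(\partial)h=|\nabla^kh|^2/k! .
\end{equation}

Let $\HH_k^\sym$ consist of those elements of $\HH_k$ that are invariant under signed permutations, and let $d_k$ be its dimension. Put $p_k(x):=\sum_ix_i^k$.

\begin{lemma}\label{lem:dim}
We have $d_k=0$ if $k=2$ or $k$ is odd, $d_4=d_6=1$, and $d_k\le e^{2\sqrt k}$ for all $k$. If $k\ge n^{3/2}$, then $d_k/N_k\le2(1+\sqrt n)^n/n!$.
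\end{lemma}

\begin{proof}
The invariant polynomials are freely generated by $p_2,p_4,\dots,p_{2n}$. Every homogeneous polynomial is uniquely the sum of a harmonic one and a multiple of $p_2$. Hence $d_k$ is the number of solutions of $\sum_{j=2}^n2jm_j=k$ in non-negative integers. This gives the listed values. It also gives $d_k\le e^{2\sqrt k}$, because an integer $r$ has at most $e^{\pi\sqrt{2r/3}}$ partitions.

A solution is determined by $(m_3,\dots,m_n)$. The unit cubes based at these points lie in the simplex $\{t\ge0:\sum_{j=3}^njt_j\le k+n^2\}$, so $d_k\le2(k+n^2)^{n-2}/((n-2)!\,n!)$. It remains to use $N_k\ge k^{n-2}/(n-2)!$.
\end{proof}

Computing the Laplacian shows that $\HH_4^\sym$ and $\HH_6^\sym$ are spanned by
\[
h_4:=p_4-\frac{3p_2^2}{n+2},\qquad h_6:=p_6-\frac{15p_2p_4}{n+8}+\frac{30p_2^3}{(n+4)(n+8)} .
\]
Since $h_k(\partial)h_k=p_k(\partial)h_k=k!\,n\,h_k(e_1)$, formula \eqref{eq:fock} yields
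\begin{equation}\label{eq:h46}
\|h_k\|_2^2=(1+o(1))\,k!\,n^{1-k},\qquad k=4,6 .
\end{equation}

\section{A subgaussian core for convex bodies}

The inner product of two independent isotropic log-concave vectors need not be subgaussian, as independent exponential coordinates show. However, a very small part of the measure is responsible for this.

\begin{proposition}\label{prop:core}
Let $Y'$ be an independent copy of $Y$. There is a measurable function $w:K\to[0,1]$, vanishing unless $\big||x|-\sqrt n\big|\le n^{1/4}$, such that
\[
\E w(Y)\ge1-Ce^{-cn^{1/4}}\qquad\text{and}\qquad\E\big[w(Y)w(Y')e^{c\langle Y,Y'\rangle^2/n}\big]\le2 .
\]
\end{proposition}

\begin{proof}
We first find a core of mass $1/2$ and then enlarge it. By Proposition \ref{prop:loc}, $Y=\sum_{j\ge0}V_j$, where
\[
V_0:=\int_0^\infty\min(\Sigma_t,3)\dint B_t,\qquad V_j:=\int_{2^{-j-1}}^{2^{-j}}(\Sigma_t-3)_+\dint B_t\quad(j\ge1).
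\]
Here the functions are applied to the eigenvalues, and we used that $(\Sigma_t-3)_+=0$ for $t\ge1/3$. As $\Sigma_t\le t^{-1}\mathrm{Id}$, the quadratic variation of $\langle V_j,v\rangle$ is at most $6\cdot2^j|v|^2$. Hence $\|\langle V_j,v\rangle\|_\sg\le C2^{j/2}|v|$ for $v\in\R^n$.

Moreover $\E|V_0|^2\le6n$, and the eigenvalue estimate gives $\E|V_j|^2\le Cn2^j\exp(-2^{\alpha j})$ for $j\ge1$. Thus $\E\sum_j4^j|V_j|^2\le C_0n$ with $C_0$ absolute, and the event $\{\sum_j4^j|V_j|^2\le2C_0n\}$ has probability at least $1/2$.

Let $(Z_j)_{j\ge0}$ have the law of $(V_j)_{j\ge0}$ conditioned on this event, and put $Z:=\sum_jZ_j$. The law of $Z$ is at most twice the law of $Y$, and
\[
|Z_j|\le C2^{-j}\sqrt n,\qquad\|\langle Z_j,v\rangle\|_\sg\le C2^{j/2}|v| .
\]
Let primes denote independent copies. In $\langle Z_j,Z_k'\rangle$ we condition on the factor with the larger index and use the subgaussian bound for the other factor. This gives
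\begin{equation}\label{eq:ZZ}
\|\langle Z,Z'\rangle\|_\sg\le C\sqrt n\sum_{j,k\ge0}2^{\min(j,k)/2-\max(j,k)}\le C\sqrt n .
\end{equation}
We also have
\begin{equation}\label{eq:Zv}
\|\langle Z,v\rangle\|_\sg\le C|v|\sum_{j\ge0}\min\big(2^{j/2},2^{-j}\sqrt n\big)\le Cn^{1/6}|v| .
\end{equation}

Now let $r:=n^{1/4}$, let $E\subseteq\R^n$ be closed and non-empty, and let $E^r$ be its closed $r$-neighborhood. By Proposition \ref{prop:facts}(ii) for the distance to $E$, one of $\Pro[Y\in E]$ and $\Pro[Y\notin E^r]$ is at most $\tau:=Ce^{-cr}$. In the second case $\Pro[Z\in E^r]\ge1-2\tau$. So in both cases
\[
\Pro[Y\in E]\le\Pro[Z\in E^r]+2\tau .
\]
By Strassen's theorem \cite{St}, we can couple $Y$ and $Z$ so that $\Pro[|Y-Z|>r]\le2\tau$. Applying Proposition \ref{prop:facts}(ii) also to the Euclidean norm, we see that
\[
\Omega:=\big\{|Y-Z|\le r,\ \big||Y|-\sqrt n\big|\le r\big\}
\]
has probability at least $1-Ce^{-cr}$.

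Put $V:=(Y-Z)\mathbf 1_\Omega$, so that $|V|\le r$, and take an independent copy of the coupling. By \eqref{eq:ZZ} and \eqref{eq:Zv},
\[
\|\langle Z+V,Z'+V'\rangle\|_\sg\le C\big(\sqrt n+n^{1/6}r+r^2\big)\le C\sqrt n .
\]
On $\Omega\cap\Omega'$ this inner product equals $\langle Y,Y'\rangle$. Therefore $w(x):=\Pro[\Omega\mid Y=x]$ has the required properties.
\end{proof}

For the rest of the paper, $f$ denotes the function on $\SSS$ defined by
\[
\int\phi f\dint\sigma=\E\big[\phi(Y/|Y|)\,\varrho(Y/|Y|)\,w(Y)\big]\qquad\text{for all bounded measurable }\phi .
\]
By \eqref{eq:rho}, the law of $X/|X|$ is the sum of $f\sigma$ and a positive measure of mass $\eta\le Ce^{-cn^{1/4}}$. Polar coordinates and Proposition \ref{prop:facts}(i) give
\begin{equation}\label{eq:sup}
\|f\|_2^2\le\|f\|_\infty\le e^{2\ell}\,\frac{\vol((\sqrt n+n^{1/4})\B)}{\vol(K)}\le e^{2\ell+n^{3/4}}\big(\sqrt{2\pi e}\,L_K\big)^n\le e^{Cn}.
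\end{equation}
The next lemma turns subgaussian inner products into bounds on harmonic components.

\begin{lemma}\label{lem:overlap}
Let $g\ge0$ be bounded with $\int g\dint\sigma\le1$, and let $0<\kappa\le1/8$ and $L\ge1$. If
$\iint e^{\kappa n\langle x,y\rangle^2}g(x)g(y)\dint\sigma(x)\dint\sigma(y)\le e^L$, then
\[
\lambda_k(g)\le\Big(\frac{C(j+L)}{\kappa n}\Big)^{j/2}\qquad\text{for all }1\le j\le k .
\]
\end{lemma}

\begin{proof}
Consider the product of $g\sigma$, $g\sigma$, and the law of $\xi$, which has mass at most one. Put $t:=\langle x,y\rangle$ and $S:=t^2+(1-t^2)\xi^2\in[0,1]$. By \eqref{eq:add}, $\lambda_k(g)\le\int S^{k/2}\le\int S^{j/2}$.

The even moments of $\sqrt{n-1}\,\xi$ are at most the Gaussian ones, so $\E e^{\kappa n\xi^2}\le2$. As $S\le t^2+\xi^2$, the set $\{\kappa nS>L+1+s\}$ has measure at most $e^{-s}$ for $s\ge0$. Integrating this tail bound proves the claim.
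\end{proof}

By Proposition \ref{prop:core} and \eqref{eq:rho}, the lemma applies to $f$ with an absolute $\kappa$ and $L=5\ell$. Hence
\begin{equation}\label{eq:lambda}
\lambda_k(f)\le\Big(\frac{C(j+\ell)}n\Big)^{j/2},\qquad1\le j\le k .
\end{equation}
In degree four there is additional cancellation.

\begin{lemma}\label{lem:four}
We have $\lambda_4(f)\le C\ell^8n^{-3}$.
\end{lemma}

\begin{proof}
Let $h\in\HH_4$ with $\|h\|_2=1$. By \eqref{eq:fock}, $D:=|\nabla^4h|^2\le Cn^4$. All derivatives below are evaluated at $Y$. The entries of $\nabla^3h$ are linear, so $\E|\nabla^3h|^2=D$. The entries of $\nabla^2h$ are traceless quadratic forms, so they have mean zero. Two applications of Proposition \ref{prop:facts}(ii) give
\[
\E|\nabla^2h|^2\le CD,\qquad\E|\nabla h-\E\nabla h|^2\le CD .
\]
By Euler's identity and $\E Y=0$, we have $3\E\nabla h=\E[(\nabla^2h)Y]$ and $4\E h=\E\langle Y,\nabla h-\E\nabla h\rangle$. Thus $|\E\nabla h|^2+(\E h)^2\le CnD$. A third application yields $\E h(Y)^2\le CnD\le Cn^5$.

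Now use H\"older's inequality with exponent $p=2\ell$. Since $\varrho$ has mean one, \eqref{eq:rho} shows that its norm for the conjugate exponent is at most $e$. By Proposition \ref{prop:facts}(iii),
\[
|\langle f,h\rangle|\le Cn^{-2}\,\E\big[|h(Y)|\varrho(Y/|Y|)\big]\le C\ell^4\sqrt n .
\]
Hence $\|f_4\|_2^2\le C\ell^8n$, while $N_4\ge cn^4$.
\end{proof}

\section{Order statistics CLT for convex bodies}

Let $F$ be the average of $f\circ U^{-1}$ over all signed permutations of the coordinates. For symmetric $A$,
\begin{equation}\label{eq:split}
\nu_U(A)=\int_AF\dint\sigma+\beta_U(A),
\end{equation}
where $\beta_U$ is the image under $U$ of a fixed positive measure of mass $\eta$. In particular, $\bE\beta_U=\eta\sigma$.

We have $F_0=1-\eta$, and $F_k$ is the orthogonal projection of $f_k\circ U^{-1}$ onto $\HH_k^\sym$. Summing \eqref{eq:schur} over an orthonormal basis of this space gives
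\begin{equation}\label{eq:Fk}
\bE\|F_k\|_2^2=d_k\lambda_k(f).
\end{equation}
For $\delta>0$, put $m:=\lceil\delta n\rceil$, $\Flo:=\sum_{k=1}^mF_k$, and $\Fhi:=\sum_{k>m}F_k$.

\begin{lemma}\label{lem:L2}
For every fixed $\delta>0$ below a suitable absolute constant and all large $n$,
\[
\bE\|\Flo\|_2^2\le C\ell^8n^{-3}\qquad\text{and}\qquad\bE\|\Fhi\|_2^2\le e^{-\delta n/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dim} and \eqref{eq:lambda}, $d_k\lambda_k(f)\le u_k^{k/2}$ with $u_k:=C(k+\ell)/n$. If $\delta$ is small and $n$ is large, then $u_k\le e^{-2}$ for $k\le m$. By \eqref{eq:Fk} and Lemma \ref{lem:four},
\[
\bE\|\Flo\|_2^2\le\lambda_4(f)+\sum_{k=6}^mu_k^3e^{6-k}\le C\ell^8n^{-3}.
\]
For $k>m$, inequality \eqref{eq:lambda} with $j=m$ gives $\lambda_k(f)\le e^{-m}$. We use this for $k\le n^{3/2}$. For larger $k$ we use the last part of Lemma \ref{lem:dim} together with \eqref{eq:sup}. This yields
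\[
\bE\|\Fhi\|_2^2\le n^{3/2}e^{2n^{3/4}}e^{-\delta n}+\frac{2(1+\sqrt n)^n}{n!}\,e^{Cn}\le e^{-\delta n/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TV}]
The set $\{F>F_0\}$ is symmetric, so \eqref{eq:split} implies
\begin{equation}\label{eq:dU}
\big|d(U)-\tfrac12\|F-F_0\|_1\big|\le\eta .
\end{equation}
Lemma \ref{lem:L2} gives $\bE\|F-F_0\|_2^2\le C\ell^8n^{-3}$, and the upper bound follows.

Now let $X=Y$ be uniform on $[-\sqrt3,\sqrt3]^n$. By the law of large numbers and bounded convergence,
\[
n\langle f,h_4\rangle=\E\Big[w(Y)\Big(\frac{n\,p_4(Y)}{|Y|^4}-\frac{3n}{n+2}\Big)\Big]\longrightarrow\frac95-3 .
\]
Put $\phi:=h_4/\|h_4\|_2$. By \eqref{eq:h46}, $\|f_4\|_2^2\ge\langle f,\phi\rangle^2\ge cn$. So \eqref{eq:Fk} gives $\bE\langle F-F_0,\phi\rangle^2=\lambda_4(f)\ge cn^{-3}$.

Proposition \ref{prop:facts}(iii) for $\phi(G)$ and the independence of $|G|$ and $G/|G|$ show that $\|\phi\|_4\le C$. Splitting the integral according to whether $|\phi|\le s$, we obtain
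\[
|\langle F-F_0,\phi\rangle|\le s\|F-F_0\|_1+Cs^{-1}\|F-F_0\|_2,\qquad s>0.
\]
Take norms in $L^2(\bP)$ and let $s$ be a large absolute constant. Then $\bE\|F-F_0\|_1^2\ge cn^{-3}$, and \eqref{eq:dU} completes the proof.
\end{proof}

\section{Arithmetic-geometric mean large deviations for convex bodies}

To reach exponentially small sets, we bound $\Flo$ pointwise. The exponent $k/4$ in the next lemma is half of the exponent in \eqref{eq:lambda}, and this gap produces the universality.

\begin{lemma}\label{lem:point}
Let $1\le k\le n$, $h\in\HH_k^\sym$, and $x\in D_b$. Then
\[
h(x)^2\le(Cbn/k)^{k/4}\|h\|_2^2 .
\]
For $k=6$ we also have $h(x)^2\le Cb^2n\|h\|_2^2$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $p_4\le b/n$ and $p_6\le b/n^2$ on $D_b$. Thus $|h_6(x)|\le Cb/n^2$, and the last claim follows from \eqref{eq:h46}.

Put $y:=\sqrt n\,x$ and $z_i:=y_i^2$, so that $\sum_iz_i=n$ and $\sum_iz_i^4\le bn$. For a uniform random permutation $\pi$, let
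\[
S:=\sum_iz_iz_{\pi(i)}-n=\frac1n\sum_{i<j}\zeta_{ij},\qquad\zeta_{ij}:=(z_i-z_j)(z_{\pi(i)}-z_{\pi(j)}).
\]
We claim that
\begin{equation}\label{eq:perm}
\E e^{uS}\le e^{u^2bn/2},\qquad u\in\R .
\end{equation}
A uniform random matching $\mathcal M$ of $\lfloor n/2\rfloor$ pairs contains a given pair with probability at least $1/n$. Hence $S$ is the average over $\mathcal M$ of $\omega\sum_{\{i,j\}\in\mathcal M}\zeta_{ij}$, for a constant $\omega\in(0,1]$. By Jensen's inequality it suffices to treat a fixed $\mathcal M$.

Exchange $\pi(i)$ and $\pi(j)$ with probability $1/2$, independently for each pair of $\mathcal M$. This preserves the law of $\pi$ and multiplies the $\zeta_{ij}$, $\{i,j\}\in\mathcal M$, by independent signs. By the Cauchy--Schwarz inequality and $(z_i-z_j)^4\le z_i^4+z_j^4$, we have $\sum_{\mathcal M}\zeta_{ij}^2\le bn$. So \eqref{eq:perm} follows from $\cosh t\le e^{t^2/2}$.

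Let $y'$ be a uniform random signed permutation of $y$. Averaging first over the signs and then using \eqref{eq:perm}, we get
\begin{equation}\label{eq:orbit}
\E e^{s\langle y,y'\rangle}\le\E e^{s^2(n+S)/2}\le e^{ns^2/2+bns^4/8}.
\end{equation}
For $0<q<1$, consider the Mehler kernel
\[
M_q(y,v):=(1-q^2)^{-n/2}\exp\Big(\frac{2q\langle y,v\rangle-q^2(|y|^2+|v|^2)}{2(1-q^2)}\Big).
\]
It is the density of $qy+\sqrt{1-q^2}\,G$ with respect to the law of $G$, and it satisfies $\E[M_q(y,G)M_q(v,G)]=M_{q^2}(y,v)$. The mean value property and the invariance of $h$ give $q^{k/2}h(y)=\E[h(G)M_{\sqrt q}(y',G)]$. We average over $y'$ and then apply the Cauchy--Schwarz inequality in $G$. With $s:=q/(1-q^2)$, inequality \eqref{eq:orbit} yields, for $h\neq0$,
\[
\frac{q^kh(y)^2}{\E h(G)^2}\le\E M_q(y,y')\le\exp\Big(n\Big[-\frac12\log(1-q^2)-qs+\frac{s^2}2+\frac{bs^4}8\Big]\Big).
\]
The bracket is even in $q$ and its terms of order $q^2$ cancel. It is therefore at most $Cbq^4$ for $q\le1/2$. Choose $q:=\frac12(k/(bn))^{1/4}$. Since $h(y)^2=n^kh(x)^2$, and $\E h(G)^2\le(3n)^k\|h\|_2^2$ by \eqref{eq:fock}, the lemma follows.
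\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
By \eqref{eq:lambda}, \eqref{eq:Fk}, and Lemmas \ref{lem:four} and \ref{lem:point}, we have $\bE\sup_{D_b}F_k^2\le C_b\ell^8n^{-2}$ for $k=4,6$. For $8\le k\le m$, using also Lemma \ref{lem:dim},
\[
\bE\sup_{D_b}F_k^2\le e^{2\sqrt k}\Big(\frac{C(k+\ell)}n\Big)^{k/2}\Big(\frac{Cbn}k\Big)^{k/4}\le v_k^{k/4},\qquad v_k:=\frac{Cb(k+\ell^2)}n .
\]
Let $\delta$ be small in terms of $b$, so that Lemma \ref{lem:L2} applies and $v_k\le2^{-8}$ for $k\le m$ and large $n$. Then $\sum_{k=8}^mv_k^{k/8}\le\sum_{k\ge8}v_k2^{8-k}\le C_b\ell^2/n$. By the triangle inequality in $L^2(\bP)$,
\begin{equation}\label{eq:low}
\bE\sup_{D_b}\Flo^2\le C_b\ell^8n^{-2}.
\end{equation}

Put $c_b:=\delta/4$ and
\[
\Delta:=\eta+\sup_{D_b}|\Flo|+e^{\delta n/8}\|\Fhi\|_2 .
\]
By \eqref{eq:low} and Lemma \ref{lem:L2}, $\bE\Delta^2\le C_b\ell^8n^{-2}$. Since $|\int_A\Fhi\dint\sigma|\le\|\Fhi\|_2\,\sigma(A)^{1/2}$, we have
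\begin{equation}\label{eq:all}
\Big|\int_A(F-1)\dint\sigma\Big|\le\Delta\,\sigma(A)\qquad\text{for all Borel }A\subseteq D_b\text{ with }\sigma(A)\ge e^{-c_bn}.
\end{equation}
The theorem follows from \eqref{eq:split} by applying Markov's inequality to $\Delta^2$ and to $\beta_U(A)/\sigma(A)$, whose mean is $\eta$.
\end{proof}

We next describe a typical point of $A_n(\theta)$. For $a>0$, let $\sigma^{(a)}$ be the probability measure with density proportional to $\prod_i|x_i|^{2a-1}$ with respect to $\sigma$. Under $\sigma^{(a)}$, the vector $(x_i^2)_i$ is distributed as $(\Gamma_i/\sum_j\Gamma_j)_i$, where the $\Gamma_i$ are independent standard gamma variables of shape $a$. The beta representation in the following proof goes back to Glaser \cite{Gl}.

\begin{lemma}\label{lem:tilt}
Let $I\subset(0,1)$ be compact. For large $n$, all $\theta\in I$, and all Borel sets $E\subseteq\SSS$,
\[
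\sigma(A_n(\theta)\cap E)\le C_I\sqrt n\;\sigma^{(a)}(E)\,\sigma(A_n(\theta)),\qquad\text{where }a=H^{-1}(2\log\theta).
\]
Consequently, there is $b=b(I)$ such that $\sigma(A_n(\theta)\setminus D_b)\le n^{-4}\sigma(A_n(\theta))$ for large $n$ and all $\theta\in I$.
\end{lemma}

\begin{proof}
Let $T:=2n\log\mathcal R_n=\sum_i\log(nx_i^2)$ and $u:=2n\log\theta=nH(a)$. Gauss's multiplication formula gives, for $s>-a$,
\[
\int e^{sT}\dint\sigma^{(a)}=n^{ns}\frac{\Gamma(a+s)^n\Gamma(na)}{\Gamma(a)^n\Gamma(na+ns)}=\prod_{j=1}^{n-1}\frac{\Gamma(a+s)\Gamma(a+j/n)}{\Gamma(a)\Gamma(a+s+j/n)} .
\]
So under $\sigma^{(a)}$ the variable $T$ is distributed as a sum of logarithms of independent $\mathrm{Beta}(a,j/n)$ variables. Uniformly in $\theta\in I$, its mean is $n(H(a)-H(na))=u+O(1)$ and its variance is $nH'(a)+O(1)$. The summands have uniformly bounded third absolute moments, because $\mathrm{Beta}(a,j/n)$ stochastically dominates $\mathrm{Beta}(a,1)$. By the Berry--Esseen theorem there is $L=L(I)$ such that, for large $n$, both $\{u\le T\le u+L\}$ and $\{u-L\le T\le u\}$ have $\sigma^{(a)}$-measure at least $n^{-1/2}$.

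Write $\dint\sigma=\Lambda e^{-(a-1/2)(T-u)}\dint\sigma^{(a)}$ with a normalizing constant $\Lambda$. Since $H(1/2)=2\log\theta_0$, we have $(a-1/2)(T-u)\ge0$ on $A_n(\theta)$. Therefore
\[
\sigma(A_n(\theta)\cap E)\le\Lambda\,\sigma^{(a)}(E),\qquad\sigma(A_n(\theta))\ge\Lambda e^{-|a-1/2|L}n^{-1/2},
\]
which proves the first claim.

Under $\sigma^{(a)}$, the quantity $\frac1n\sum_i(\sqrt nx_i)^8$ has the law of $(\frac1n\sum_i\Gamma_i^4)/(\frac1n\sum_i\Gamma_i)^4$. Both averages have tenth central moments $O(n^{-5})$. Hence $\sigma^{(a)}(\SSS\setminus D_b)=O(n^{-5})$ uniformly in $\theta\in I$ if $b$ is large enough, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AGM}]
Take $b$ from Lemma \ref{lem:tilt} for $I=[1/4,3/4]$. As $\mathcal J_2$ is continuous and vanishes at $\theta_0$, we can choose $\eps_0\in(0,1/5)$ with $\mathcal J_2(\theta_0\pm\eps_0)<c_b$. By \eqref{eq:KPV} at the two endpoints, monotonicity, and Lemma \ref{lem:tilt}, for large $n$ we have
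\[
\sigma(A_n(\theta)\cap D_b)\ge e^{-c_bn}\qquad\text{whenever }|\theta-\theta_0|\le\eps_0 .
\]

These sets $A_n(\theta)$ form two nested families. In each family and for each integer $j\ge0$, take the union of the members whose measure lies in $(2^{-j-1},2^{-j}]$. We obtain a collection $\mathcal A$ of at most $Cn$ non-empty sets. Each $A_n(\theta)$ lies in some $A'\in\mathcal A$ of at most twice its measure, and $\sigma(A'\setminus D_b)\le n^{-4}\sigma(A')$ by monotone convergence. Hence
\[
\Delta':=n^{-4}+2\sum_{A'\in\mathcal A}\frac{\nu_U(A'\setminus D_b)+\beta_U(A')}{\sigma(A')}
\]
satisfies $\bE\Delta'\le Cn^{-3}$.

Apply \eqref{eq:split} and \eqref{eq:all} to $A_n(\theta)\cap D_b$. Simultaneously for all $|\theta-\theta_0|\le\eps_0$, we get
\[
|\nu_U(A_n(\theta))-\sigma(A_n(\theta))|\le(\Delta+\Delta')\,\sigma(A_n(\theta)).
\]
Markov's inequality for $\Delta^2$ and $\Delta'$ completes the proof.
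\end{proof}

\section{The phase transition for convex bodies}

In this section we drop the index $n$ from $K_n$ and $U_n$.

\begin{proof}[Proof of Theorem \ref{thm:dich}(i)]
Fix $\theta$ and take $b$ from Lemma \ref{lem:tilt} for $I=\{\theta\}$. Put $A:=A_n(\theta)\cap D_b$ and $g:=\mathbf 1_A/\sigma(A)$. For $x,y\in D_b$ we have $\sum_ix_i^2y_i^2\le b/n$. So for independent uniform signs $\epsilon_i$ and $\kappa=1/(8b)$,
\[
\E\exp\Big(\kappa n\Big(\sum_i\epsilon_ix_iy_i\Big)^2\Big)\le(1-2\kappa b)^{-1/2}\le e .
\]
As $g$ is invariant under sign changes, Lemma \ref{lem:overlap} applies to $g$. Choose $\delta$ so small that \eqref{eq:low} holds and $\lambda_k(g)\le e^{-m}$ for $k>m$ and large $n$.

By the hypothesis and \eqref{eq:sup}, $\|f\|_2^2\le e^{o(n)}$. Thus \eqref{eq:schur} gives
\[
\bE\langle\Fhi,g\rangle^2=\sum_{k>m}\|f_k\|_2^2\,\lambda_k(g)\le e^{-\delta n+o(n)}.
\]
By \eqref{eq:split},
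\[
\frac{\nu_U(A_n(\theta))}{\sigma(A)}=1-\eta+\langle\Flo,g\rangle+\langle\Fhi,g\rangle+\frac{\beta_U(A)+\nu_U(A_n(\theta)\setminus D_b)}{\sigma(A)} .
\]
The two inner products have summable second moments, and the last term has mean $O(n^{-4})$. All three therefore tend to zero almost surely. Since $\sigma(A)/\sigma(A_n(\theta))\to1$, the claim follows.
\end{proof}

For part (ii), we show that a typical vector with a very small geometric mean is nearly sparse. A randomly rotated body of deficient volume is short in all nearly sparse directions, and short vectors are exponentially unlikely. Two lemmas make this precise.

\begin{lemma}\label{lem:short}
For $0<\eps<1/2$, we have $\Pro[|Y|^2\le(1-2\eps)n]\le e^{-c\eps^4n}$.
\end{lemma}

\begin{proof}
For a symmetric matrix $Q$, let $Z(Q):=\E e^{-\langle QY,Y\rangle}$. Let $M(Q)$ be the second moment matrix of the probability measure on $K$ with density proportional to $e^{-\langle Qx,x\rangle}$. Consider the differential equation
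\[
Q'=R:=(\mathrm{Id}+\eps M(Q))^{-1},\qquad Q(0)=0 .
\]
Its right-hand side is smooth and bounded. So the solution exists for all $t\ge0$ and satisfies $0\le Q(t)\le t\,\mathrm{Id}$. In particular, the tilted measures are log-concave.

Put $\Phi:=-\frac{\mathrm d}{\mathrm dt}\log Z(Q)=\Tr(RM)$. Then $\Phi(0)=n/(1+\eps)\ge(1-\eps)n$ and
\[
\Phi'=\Tr(R^2M')=-\Cov\big(\langle R^2x,x\rangle,\langle Rx,x\rangle\big),
\]
where the covariance refers to the tilted measure. The covariance matrix of this measure is at most $M$. Proposition \ref{prop:facts}(ii), after an affine change of variables, thus gives $\Var\langle Sx,x\rangle\le C\Tr(SMSM)$ for symmetric $S$. The eigenvalues of $RM$ and $R^2M$ lie in $[0,1/\eps]$, so $|\Phi'|\le Cn/\eps^2$. Consequently
\[
\E e^{-t|Y|^2}\le Z(Q(t))\le\exp\big(-(1-\eps)nt+Cnt^2/\eps^2\big).
\]
Now apply Markov's inequality with $t=\eps^3/(2C)$.
\end{proof}

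\begin{lemma}\label{lem:reg}
For every $\rho\in(0,1)$ there is $\eps_1>0$ such that, for large $n$ and every isotropic convex body $K\subset\R^n$,
\[
\vol(K+\eps_1\sqrt n\,\B)\le\rho^{-n}\vol(K).
\]
\end{lemma}

\begin{proof}
Marginals of $Y$ are isotropic and log-concave. By Proposition \ref{prop:facts}(i), every $j$-dimensional projection of $K$, and hence of $K-K$, has volume radius at least $c\sqrt j$.

Fix $t\in(0,1)$ and put $k:=\lceil tn\rceil$. Since $2^{-k/(3j)}/\sqrt j\le C/\sqrt k$, Proposition \ref{prop:cover}(i) provides $\eps_1=\eps_1(t)>0$ such that $\eps_1\sqrt n\,\B$ is covered by $2^k$ translates of $t(K-K)$. Proposition \ref{prop:cover}(ii) implies $V(K[n-j],-K[j])\le s^{-j}(1-s)^{j-n}\vol(K)$ for all $s\in(0,1)$. Expanding in mixed volumes and taking $s=\sqrt t$, we find
\[
\vol(K+\eps_1\sqrt n\,\B)\le2^k\vol((1+t)K-tK)\le2^{tn+1}\Big(\frac{1+t}{1-\sqrt t}+\sqrt t\Big)^n\vol(K).
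\]
It remains to choose $t$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}(ii)]
We have $\vol(K)^{1/n}\le\sqrt{2\pi e}$ and $\vol(\sqrt n\,\B)^{1/n}\to\sqrt{2\pi e}$. So there is $\rho\in(0,1)$ such that
\[
\vol(K)\le\vol(\rho^4\sqrt n\,\B)
\]
for infinitely many $n$. Under the stronger hypothesis this holds for all large $n$. We consider only such $n$.

Let $K^+:=K+\eps_1\sqrt n\,\B$ be as in Lemma \ref{lem:reg}. Since $K^+$ is convex and contains the origin,
\begin{equation}\label{eq:miss}
\sigma\{x:\rho\sqrt n\,x\in K^+\}\le\frac{\vol(K^+)}{\vol(\rho\sqrt n\,\B)}\le\rho^{2n}.
\end{equation}
For $0<\eps<1$, let $S_\eps$ be the set of unit vectors within distance $\eps$ of a point of $\B$ with at most $\eps n$ non-zero coordinates. By the usual volume argument, $S_\eps$ contains a $4\eps$-net of cardinality at most
\[
\binom n{\lfloor\eps n\rfloor}(3/\eps)^{\eps n}\le(3e/\eps^2)^{\eps n}.
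\]
Fix $\eps\le\eps_1/4$ so small that this is at most $\rho^{-n}$.

By \eqref{eq:miss}, with $\bP$-probability at least $1-\rho^n$ no point $z$ of the net satisfies $\rho\sqrt n\,z\in UK^+$. On this event $UK$ does not meet $\rho\sqrt n\,S_\eps$, so $UY/|Y|\in S_\eps$ forces $|Y|<\rho\sqrt n$. With $A:=A_n(\theta)$, inequality \eqref{eq:rho} then gives
\[
\nu_U(A)\le\Xi:=e^{2\ell}\Big(\Pro\big[UY/|Y|\in A\setminus S_\eps\big]+\Pro\big[UY/|Y|\in A,\ |Y|<\rho\sqrt n\big]\Big).
\]
By the invariance of the Haar measure,
\begin{equation}\label{eq:Xi}
\bE\,\Xi=e^{2\ell}\Big(\sigma(A\setminus S_\eps)+\sigma(A)\,\Pro\big[|Y|<\rho\sqrt n\big]\Big).
\end{equation}

Let $\theta_*:=\exp(\frac12H(\eps^3/2))<\theta_0$ and fix $\theta<\theta_*$, so that $a=H^{-1}(2\log\theta)<\eps^3/2$. With $s:=\eps^2/2$, a gamma variable $\Gamma_1$ of shape $a$ satisfies
\[
\Pro[\Gamma_1>s]\le a/s<\eps,\qquad\E\big[\Gamma_1\mathbf 1_{\{\Gamma_1\le s\}}\big]\le as<\eps^2\,\E\Gamma_1 .
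\]
The second bound holds because the size-biased law of $\Gamma_1$ has shape $a+1$ and thus dominates the standard exponential law. By Cram\'er's theorem, outside an event of exponentially small probability at most $\eps n$ of $\Gamma_1,\dots,\Gamma_n$ exceed $s$, and the others contribute at most the fraction $\eps^2$ of the total sum. Hence $\sigma^{(a)}(\SSS\setminus S_\eps)$ is exponentially small.

Lemmas \ref{lem:tilt} and \ref{lem:short} and identity \eqref{eq:Xi} now give $\bE\,\Xi\le e^{-2\tau n}\sigma(A)$ for some $\tau>0$ and all large $n$ under consideration. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\nu_U(A)\le e^{-\tau n}\sigma(A)$ for all but finitely many of these $n$. Together with \eqref{eq:KPV}, this proves both assertions.
\end{proof}

\end{document}
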